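# Sharp Characterizations of Optimal Rates for Lossy Coding, With and Without Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $R(D)$ be the least expected number of bits from which one random variable can be recovered within expected distance $D$. For bounded spaces of doubling dimension $d$, Yang, Hanneke, and Carbonell placed $R(D)$, up to $O(d)$ bits, between two packing entropies whose scales differ by a logarithmic factor. We remove this factor and the boundedness assumption. The Voronoi entropy of any maximal $D$-packing exceeds $R(D)$ by at most $\frac72d+\frac52$ bits, and the coefficient $\frac72$ is optimal in their model. For any separable pseudo-metric space in which the rate is finite, we characterize $R(D)$ by an explicit formula, up to a factor $2/(1-\eta)$ in distortion and $\log(1/\eta)+6$ bits. Both the factor 2 and the logarithm are necessary. For VC classes, the original characterization fails for Voronoi partitions, but holds for a greedy partition.

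**Index Terms**—Lossy Coding, Quantization, Doubling Dimension, Rate-Distortion Function, Active Learning

## I. Introduction

This work concerns the expected number of bits (the *rate*) needed to describe a single random variable to a given expected accuracy (the *distortion*). In exact coding, the entropy determines the optimal rate to within one bit. We seek a similarly explicit quantity for lossy coding, one that can be evaluated without searching over quantizers or channels.

Yang, Hanneke, and Carbonell [1] proposed the entropy $\mathcal H(\mathcal Q(D))$ of the Voronoi partition of a maximal $D$-packing. For a space of finite diameter $\bar\rho$ and finite doubling dimension $d$, and for $0<D<\bar\rho/2$, they proved
$$\mathcal H\big(\mathcal Q(D\log(\bar\rho/D))\big)-O(d)\le R(D)\le \mathcal H(\mathcal Q(D))+1. \tag{1}$$
The gap in (1) grows like $\log\log(1/D)$ even for the uniform distribution on an interval. They asked whether the logarithmic factor can be removed, whether the additive term can be improved, and whether finite dimension can be dispensed with, for instance in VC classes. We answer all three questions.

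Other work compares $R(D)$ with Shannon's rate-distortion function $R_S(D)\le R(D)$. Allowing a randomized encoder, Li and El Gamal [2] achieve rate $R_S(D)+\log(R_S(D)+1)+6$. Posner and Rodemich [3] and Kostina [4] have similar logarithmic terms under other fidelity criteria. Flamich, Hill, Alajaji, and Linder [5] determine the least output entropy of a randomized quantizer to within 2.45 bits, for general distortion measures. Their quantity is an infimum over all channels, so it leaves open the question of an explicit characterization. In Euclidean space, comparisons between $R_S$ and the entropy of a grid appear in Kawabata and Dembo [6].

Our contributions are the exact worst-case coefficient of $d$ for packing entropy, and an explicit characterization whose error depends on neither the dimension nor the rate. The latter also improves the comparison with $R_S$. In doubling spaces, the term $\log(R_S(D)+1)$ of [2], which typically diverges as $D\to0$, can be replaced by $\log(d+1)+O(1)$, and this is optimal.

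## II. Definitions

We use the model of [1]. Let $(\mathcal X^*,\rho)$ be a separable pseudo-metric space with its Borel $\sigma$-algebra. The target $X\sim\pi$ takes values in a measurable set $\mathcal X\subseteq\mathcal X^*$. Logarithms are in base 2, and $B(z,r)=\{x\in\mathcal X:\rho(x,z)\le r\}$.

A *code* consists of a measurable encoder $\phi$, mapping $\mathcal X$ into a prefix-free set of binary strings, and a decoder $\psi$, mapping strings into $\mathcal X^*$. We write $\hat X=\psi(\phi(X))$.

**Definition 1.** For $D>0$, let $R(D)$ be the infimum of $\mathbb E|\phi(X)|$ over codes with $\mathbb E\rho(X,\hat X)\le D$. Let $R_S(D)$ be the infimum of $I(X;Z)$ over $\mathcal X^*$-valued $Z$ with $\mathbb E\rho(X,Z)\le D$.

We use the following standard facts [7]. Every code has $H(\phi(X))\le\mathbb E|\phi(X)|$. The function $R_S$ is convex, and $R_S\le R$. If $\sum_iw_i\le1$, there is a prefix-free code with lengths $\lceil\log(1/w_i)\rceil$, and every random index $K$ satisfies Gibbs' inequality $H(K)\le\mathbb E\log(1/w_K)$.

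**Definition 2.** The *doubling dimension* [8] is the least $d$ such that every ball $B(x,r)$ with $x\in\mathcal X$ is covered by at most $2^d$ balls of radius $r/2$ centered in $\mathcal X$.

### A. Definition of Packing Entropy

**Definition 3.** A *maximal $\alpha$-packing* $\mathcal Y(\alpha)\subseteq\mathcal X$ has pairwise distances at least $\alpha$, and every $x\in\mathcal X$ is at distance less than $\alpha$ from one of its points. The partition $\mathcal Q(\alpha)$ groups points by their nearest element of $\mathcal Y(\alpha)$, with ties resolved by a fixed order. The entropy of a countable partition $\mathcal S$ is $\mathcal H(\mathcal S)=-\sum_{S\in\mathcal S}\pi(S)\log\pi(S)$.

Wherever we use $\mathcal Q(\alpha)$, balls contain finitely many packing points, so nearest elements exist.

### B. Definition of Kernel Entropy

**Definition 4.** For $\lambda>0$ and $D\ge0$, let
$$\Phi(\lambda)=\mathbb E\Big[-\log\int 2^{-\lambda\rho(X,x')}\,\pi(dx')\Big],\qquad \Lambda(D)=\sup_{\lambda>0}\big(\Phi(\lambda)-\lambda D\big).$$

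The quantity $\Phi$ is the order-one similarity-sensitive entropy of Leinster and Cobbold [9], for an exponential kernel. Evaluating $\Lambda$ requires only integration against $\pi$ and a maximization over one scalar.

## III. Main Results

The first result concerns the quantizer of [1]. Put $\kappa(t)=\min\{2+2t,\ \tfrac52+t\}$.

**Theorem 1.** *If $d<\infty$, then for all $D,\alpha>0$ and every maximal $\alpha$-packing,*
$$\mathcal H(\mathcal Q(\alpha))-\kappa(D/\alpha)(d+1)+1\le R_S(D)\le R(D). \tag{2}$$
*In particular,*
$$\mathcal H(\mathcal Q(D))-\tfrac72d-\tfrac52\le R(D)\le\mathcal H(\mathcal Q(D))+1. \tag{3}$$
*Conversely, for all $\alpha\ge D>0$ and every integer $n\ge3$, there are finite spaces $\mathcal X\subseteq\mathcal X^*$ with $d\le n$, a distribution $\pi$, and a maximal $\alpha$-packing such that*
$$\mathcal H(\mathcal Q(\alpha))-R(D)\ge\kappa(D/\alpha)\,n-9.$$

Taking $\alpha=D\log(\bar\rho/D)$ recovers (1), with a coefficient of $d$ that tends to 2 as $D\to0$. The proof in [1] gives a coefficient between 6 and 10.

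Since packing entropy can be off by a multiple of $d$, a dimension-free result needs a different quantity.

**Theorem 2.** *Suppose $R$ is finite at some distortion, as it is whenever $\mathbb E\rho(X,x_0)<\infty$ for some $x_0$. Then for all $D>0$ and $\eta\in(0,1)$,*
$$\Lambda(2D)\le R(D)\le\Lambda\big((1-\eta)D\big)+\log(1/\eta)+6, \tag{4}$$
$$R(D)\le R_S\big((1-\eta)D\big)+\log(1/\eta)+6. \tag{5}$$
*The factor 2 in (4) cannot be decreased, even at the price of an additive constant. For each $\eta\in\{\frac12,\frac13,\dots\}$, there is a finite example in which both upper bounds are within 10 bits of equality.*

For instance, $\Lambda(2D)\le R(D)\le\Lambda(D/2)+7$, whatever the dimension or diameter. The lower bound in (4) is a form of the familiar self-coupling argument (see [10, Eq. (8)]). The new content lies in the upper bounds and their sharpness.

**Corollary 1.** *Under the assumption of Theorem 2, with $\Delta=R_S(D/2)-R_S(D)$,*
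$$R(D)\le R_S(D)+\log(1+\Delta)+8.$$
*If also $d<\infty$, then $R(D)\le R_S(D)+\log(d+1)+11$. For each integer $n\ge2$, there is an example with $d\le n$ and $R(D)\ge R_S(D)+\log(n+1)-3$.*

## IV. Proof of Theorem 1

We need a version of the usual packing estimate [8] that counts the halvings exactly.

**Lemma 1.** *For $x\in\mathcal X$ and an integer $k\ge0$, at most $2^{kd}$ points of $\mathcal Y(\alpha)$ are at distance less than $2^{k-1}\alpha$ from $x$.*

*Proof:* Any finite set of such points lies in $B(x,s)$ for some $s<2^{k-1}\alpha$. Applying Definition 2 $k$ times covers this ball by at most $2^{kd}$ balls of radius less than $\alpha/2$. Each contains at most one packing point. ∎

*Proof of Theorem 1:* The upper bound in (3) is that of [1]: encode the cell of $X$ losslessly, and decode to its packing point.

For (2), the idea is to reveal the order of magnitude of the error. This costs few bits and leaves only nearby cells as candidates, whereas Fano's inequality charges each large error for the whole packing.

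Rescale so that $\alpha=1$, and let $\mathbb E\rho(X,Z)\le D$. For $k\ge2$ put $t_k=2^{k-3}-\frac12$, so that $t_2=0$, $t_3=\frac12$, and $t_4=\frac32$. Let $K$ be the least $k\ge2$ with $\rho(X,Z)\le t_{k+1}$. Then $t_K\le\rho(X,Z)$. Every integer $k\ge2$ satisfies both $k\le2+2t_k$ and $k\le\frac52+t_k$, so
$$\mathbb EK\le\kappa(D).$$
Gibbs' inequality with weights $2^{-(k-1)}$ gives $H(K)\le\mathbb EK-1$.

Let $Q$ be the cell containing $X$. Given $Z=z$ and $K=k$, the target lies in $B(z,t_{k+1})$. Fix any $x$ in that set. A cell meeting the set has its packing point at distance less than $2t_{k+1}+1=2^{k-1}$ from $x$. By Lemma 1, $H(Q\mid Z,K)\le d\,\mathbb EK$. Hence
$$H(Q)\le I(X;Z)+H(K)+H(Q\mid Z,K)\le I(X;Z)+(d+1)\kappa(D)-1.$$
This proves (2). Since $\kappa(1)=\frac72$, it also completes the proof of (3).

For the converse, we build spaces in which every halving is needed. Keep $\alpha=1$, so that $D\le1$. Fix $M=2^{n-2}$ and a small $\epsilon\in(0,\frac14)$.

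*The space $T_k$, for $k\in\{2,3,4\}$.* For words $u,v\in\{1,\dots,M\}^k$, let $j(u,v)$ be the largest index at which they differ, with $j(u,u)=0$. This is an ultrametric, and we call its closed balls of radius $j$ the *$j$-clusters*.

The space $T_k$ has a *source* $s_u$ and a point $y_u$ for each word $u$, and a *hub* $h$ for each 1-cluster. Attach to each hub a word of its cluster, so that $j(\cdot,\cdot)$ and clusters make sense for all points. Put
$$a_j=2^{j-2},\quad b_j=a_j-1+\epsilon\quad(j\ge2),\qquad b_1=\epsilon/2,\qquad b_0=0,$$
and note that $b_{j-1}\le b_j/2$. Set $\rho(s_u,s_v)=b_{j(u,v)}$. Any other pair with $j\ge2$ has distance $a_j$. Within a 1-cluster with hub $h$, set
$$\rho(s_u,y_v)=1-\epsilon+b_{j(u,v)},\quad \rho(y_u,y_v)=1\ \ (u\ne v),\quad\rho(h,y_u)=\tfrac12,\quad\rho(h,s_u)=1.$$

*Triangle inequality.* There are three cases.

- Three sources form an ultrametric triangle.
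- Suppose there is at most one source. If all pairs have $j\le2$, all sides lie in $[\frac12,1]$. Otherwise the two longest sides are equal.
- Take $s_u,s_v$ with $j=j(u,v)\ge1$, and a non-source $p$. If $p$ is outside their $j$-cluster, its distances to them are equal and at least $b_j$. If $p$ is inside and $j\ge2$, both distances lie in $[1-\epsilon,a_j]$, an interval of length $b_j$, and one of them equals $a_j\ge b_j$. If $p$ is inside and $j=1$, both are at least $1-\epsilon$ and they differ by at most $b_1$.

*Doubling.* Consider a ball $B(x,r)$ in $T_k$. Let $j$ be the largest value of $j(x,s)$ over sources $s$ in the ball, if there are any. Then $b_j\le r$. So either there is only one such source, or they are covered by $M$ balls of radius $b_{j-1}\le r/2$.

Now let $j$ be the largest value of $j(x,p)$ over non-sources $p$ in the ball. If $j\le1$, there are at most $M+1$ of them. If $j\ge2$, then $a_j\le r$. These points then lie in $M$ clusters of level $j-1$, and the non-sources of each such cluster are within $a_j/2$ of any of its hubs. In total, $2M+1$ balls of radius $r/2$ suffice.

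*A reproduction point.* Adjoin a point $z_k$ with $\rho(z_k,x)=b_k/2+\min_u\rho(x,s_u)$. This extends the metric, because the sources have diameter $b_k$. Every source is at distance $t_k+\epsilon/2$ from $z_k$, and $T_k\cup\{z_k\}$ has diameter at most 4.

*The example.* Choose $k\in\{2,3\}$ with $t_k<D\le t_{k+1}$. Let $\mathcal X=T_k\sqcup T_{k+1}$ and $\mathcal X^*=\mathcal X\cup\{z_k,z_{k+1}\}$, with distance 8 between the two extended parts. A ball of radius less than 8 stays in one part, and any other ball is covered by two balls of radius 4. Thus $d\le\log(2M+1)\le n$. The points $y_u$ of both parts form a maximal 1-packing, and $y_u$ is the unique nearest packing point to $s_u$.

For small $\epsilon$, the number
$$q=\frac{D-t_k-\epsilon/2}{t_{k+1}-t_k}$$
lies in $(0,1)$. Spread mass $1-q$ uniformly over the sources of $T_k$, and mass $q$ uniformly over those of $T_{k+1}$. Sending one bit to select $z_k$ or $z_{k+1}$ gives distortion exactly $D$, so $R(D)\le1$.

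On the other hand, $\mathcal H(\mathcal Q(1))\ge(k+q)\log M$, and $k+q\to\kappa(D)\le\frac72$ as $\epsilon\to0$. For small $\epsilon$, the gap is therefore at least $\kappa(D)(n-2)-2\ge\kappa(D)n-9$. ∎

*Remark.* If one requires $\mathcal X^*=\mathcal X$, the optimal coefficient at $\alpha=D$ is 3. For the bound, take $x=z$ and replace $t_k$ by $2t_k$ in the definition of $K$, which gives $K\le2+\rho(X,Z)$. For the example, use $T_3$ with a source as its reproduction point, together with a distant atom of mass $\epsilon$.

## V. Proof of Theorem 2

We work with the Lagrangian cost of entropy-constrained quantization [11]. A *codebook* is a nonempty countable family of pairs $(y_i,w_i)$ with $y_i\in\mathcal X^*$, $w_i>0$, and $\sum_iw_i\le1$. Its *cost* at slope $\lambda>0$ is
$$c(x)=\min_i\big[\lambda\rho(x,y_i)+\log(1/w_i)\big],\qquad x\in\mathcal X^*.$$
The minimum is attained, since only finitely many weights exceed any positive number. The function $c$ is nonnegative and $\lambda$-Lipschitz. Let $J(\lambda)$ be the infimum of $\mathbb Ec(X)$ over codebooks. A code with finite rate and distortion gives a codebook with weights $2^{-\text{length}}$, so $J(\lambda)<\infty$.

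The plan is to find a codebook that no single new codeword improves by much. This property gives a tail bound of order $1/u$, which just fails to be integrable. The triangle inequality then shows that a slight increase in slope restores integrability. The outcome is a feasible point for Csiszár's dual formulation of $R_S$ [12].

We first pass from $J$ to deterministic codes. Time sharing between two quantizers is standard [2], [5]. We remove the randomness by Lindenstrauss's extreme-point argument [13].

**Lemma 2.** *For every $D>0$, $R(D)$ is finite and $R(D)\le\sup_{\lambda>0}(J(\lambda)-\lambda D)+3$.*

*Proof:* A *scheme* is a codebook with a measurable index map $i(x)$ such that $r(x)=\rho(x,y_{i(x)})$ and $\ell(x)=\log(1/w_{i(x)})$ are integrable. Let $F(D)$ be the infimum of the average of $\mathbb E\ell$ over finite mixtures of schemes whose average $\mathbb Er$ is at most $D$. The function $F$ is convex and nonincreasing.

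It is also finite on $(0,\infty)$. Take any scheme, halve its weights, and add the first $N$ points of a dense sequence with weights $1/(2N)$. Use the nearest new point whenever it reduces $r(x)$. The length remains integrable, and the distortion tends to zero as $N\to\infty$ by dominated convergence.

Let $-\lambda_0\le0$ be a subgradient of $F$ at $D$. Every scheme satisfies $\mathbb E\ell+\lambda_0\mathbb Er\ge F(D)+\lambda_0D$. Hence $J(\lambda)\ge F(D)+\lambda_0D$ for all $\lambda>\lambda_0$. Letting $\lambda\downarrow\lambda_0$ gives $F(D)\le\sup_\lambda(J(\lambda)-\lambda D)$.

It remains to prove $R(D)\le F(D)+3$. Take a mixture with distortion at most $D$ and length $L$. Optimizing its proportions is a linear program with two constraints, so we may assume that it uses two schemes, in proportions $\theta$ and $1-\theta$. Consider the functions $\tau\in L^\infty(\pi)$ with $0\le\tau\le1$ and
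$$\mathbb E[(\tau-\theta)(r_1-r_2)]=\mathbb E[(\tau-\theta)(\ell_1-\ell_2)]=0.$$
They form a nonempty, convex, weak-* compact set, which has an extreme point $\tau$.

Suppose $\{0<\tau<1\}$ contained three disjoint sets of positive measure. We could shrink them so that $\tau$ is bounded away from 0 and 1 on each. Some nonzero combination of their indicators leaves both constraints unchanged, and a small multiple of it could be added to or subtracted from $\tau$. This contradicts extremality. So, up to null sets, $\{0<\tau<1\}$ consists of at most two atoms. By separability, each atom is concentrated on a set of diameter zero.

Use two bits to say whether $X$ lies in $\{\tau=1\}$, in $\{\tau=0\}$, or in the first or second atom. In the first two cases, append a codeword of length $\lceil\ell_1(X)\rceil$ or $\lceil\ell_2(X)\rceil$, respectively. Reproduce the atoms exactly. This code has distortion at most $D$ and rate at most $L+3$. ∎

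The next lemma uses insertion moves, as in local search for facility location [14].

**Lemma 3.** *For each $\lambda>0$ there is a codebook with $\mathbb Ec(X)<\infty$ such that, for all $z\in\mathcal X^*$ and $w>0$,*
$$\mathbb E\Big[\big(c(X)-\lambda\rho(X,z)-\log(1/w)\big)_+\Big]\le2w. \tag{6}$$

*Proof:* Start from a codebook whose cost $c_0$ is integrable. If $(z,w)$ violates (6), insert this pair and divide all weights by $1+w$. The new cost is
$$\min\{c(x),\ \lambda\rho(x,z)+\log(1/w)\}+\log(1+w).$$
Its mean is smaller by more than $2w-w\log e>w/2$. Costs are nonnegative, so the weights of violating pairs are bounded.

Repeat this step, at stage $m$ choosing a violating pair whose weight $w_m$ is at least half the supremum of such weights. If the process stops, we are done. Otherwise $\sum_mw_m\le2\mathbb Ec_0(X)$, so $N_m=\prod_{i\le m}(1+w_i)$ increases to a finite limit $N$.

Multiply the weights of the $m$th codebook by $N_m$. The resulting families are nested and have total weight at most $N$. Their union, with weights divided by $N$, is a codebook. Its cost $c$ satisfies $c_m-\log N_m\downarrow c-\log N$. Thus $c_m\to c$ pointwise, and $c\le c_0+\log N$ is integrable.

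If $(z,w)$ violated (6) for $c$, then by Fatou's lemma it would violate (6) for $c_m$ for all large $m$. That would force $w_m\ge w/2$ eventually, contradicting $\sum_mw_m<\infty$. ∎

**Lemma 4.** *Let $c$ be as in Lemma 3, and let $\mu=\lambda/(1-\eta)$. For every $z\in\mathcal X^*$,*
$$\mathbb E\,2^{c(X)-\mu\rho(X,z)}\le8/\eta. \tag{7}$$

*Proof:* Put $U=2^{c(X)-\lambda\rho(X,z)}$. For $u>0$, take $w=2/u$ in (6). The integrand exceeds 1 on $\{U>u\}$, so $\mathbb P(U>u)\le4/u$.

Let $b=2^{c(z)}$. Since $|c(X)-c(z)|\le\lambda\rho(X,z)$,
$$2^{-2\lambda\rho(X,z)}\le U/b\le1.$$
With $\beta=(\mu-\lambda)/(2\lambda)$, this gives $2^{-(\mu-\lambda)\rho(X,z)}\le(U/b)^\beta$. The left side of (7) is therefore at most
$$b^{-\beta}\,\mathbb EU^{1+\beta}\le b^{-\beta}\int_0^b(1+\beta)u^\beta\,\frac4u\,du=\frac{4(1+\beta)}\beta=\frac{4(2-\eta)}\eta\le\frac8\eta.\qquad∎$$

*Proof of Theorem 2:* We begin with the upper bounds. Fix $\lambda>0$, and take $c$ and $\mu$ as above. Integrating (7) over $z\sim\pi$ and applying Jensen's inequality gives $\mathbb Ec(X)\le\Phi(\mu)+\log(8/\eta)$. Since $\lambda D=\mu(1-\eta)D$,
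$$J(\lambda)-\lambda D\le\Lambda((1-\eta)D)+\log(8/\eta).$$
Lemma 2 now gives the upper bound in (4).

Next let $\mathbb E\rho(X,Z)\le(1-\eta)D$. Apply the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}2^f$, with $P$ the law of $(X,Z)$ and $P'$ the product of its marginals. Together with (7), it yields
$$J(\lambda)-\lambda D\le\mathbb E[c(X)-\mu\rho(X,Z)]\le I(X;Z)+\log(8/\eta).$$
Lemma 2 gives (5).

For the lower bound, take a code with distortion at most $D$. Let $S$ be the set of points assigned a given codeword, with $\pi(S)>0$, and let $z$ be its reproduction. For $x\in S$, the triangle inequality and Jensen's inequality give
$$\int2^{-\lambda\rho(x,x')}\pi(dx')\ge\pi(S)\,2^{-\lambda\rho(x,z)-\lambda\mathbb E[\rho(X,z)\mid X\in S]}.$$
Taking logarithms and averaging, $\Phi(\lambda)\le H(\phi(X))+2\lambda D$. Hence $\Lambda(2D)\le R(D)$.

*The factor 2.* Let $\pi$ be uniform on $n$ points at mutual distance 2. Let $\mathcal X^*$ contain one more point, at distance 1 from all of them, so that $R(1)=0$. Taking $\lambda=\frac12\log n$ shows that $\Lambda(s)\ge(1-s/2)\log n-1$, which is unbounded in $n$ for every $s<2$.

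*The term $\log(1/\eta)$.* Let $\pi$ be uniform on $\mathcal X=\mathcal X^*=\{0,1\}^n$, with $\rho$ the ultrametric $j(\cdot,\cdot)$ of Section IV. A ball of integer radius $r\le n$ has $2^r$ points. So, in any set of $m$ points, the $i$th nearest to a given $z$ is at distance at least $\log i$. Their mean distance to $z$ is at least $\frac1m\log m!\ge\log(m/e)$. Applying this to the cells of a code gives
$$R(D)\ge n-D-\log e.$$

Here $\Phi(\lambda)=n-\log\sum_z2^{-\lambda\rho(x,z)}$ for any $x$. This function is concave, and the sum equals $1+n/2$ at $\lambda=1$. At $D=\Phi'(1)>0$ we therefore have
$$\Lambda(D)=n-D-\log(1+n/2).$$
The channel with $\mathbb P(Z=z\mid X=x)\propto2^{-\rho(x,z)}$ has distortion $D$ and exactly this mutual information. So, for both $f=\Lambda$ and $f=R_S$,
$$R(D)\ge f(D)+\log(n+1)-3. \tag{8}$$
Both functions are convex on $[0,\infty)$ with values in $[0,n]$. For $\eta=1/n$, it follows that $f((1-\eta)D)\le f(D)+1$. Thus $R(D)\ge f((1-\eta)D)+\log(1/\eta)-4$. ∎

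The factor 2 is unavoidable for any formula depending only on $(\mathcal X,\rho,\pi)$. Deleting the extra point in the first example leaves these data unchanged, but Fano's inequality then gives $R(s)\ge(1-s/2)\log n-1$.

*Proof of Corollary 1:* By Lemma 2, $\Delta$ is finite. Take $\eta=1/(2+2\Delta)$. Convexity gives $R_S((1-\eta)D)\le R_S(D)+2\eta\Delta\le R_S(D)+1$, so the first claim follows from (5).

If $d<\infty$, then $R_S(D/2)\le\mathcal H(\mathcal Q(D/2))$. Applying (2) with $\alpha=D/2$ gives $1+\Delta\le\frac92(d+1)$, which proves the second claim. The last claim is (8), since a space with $2^n$ points has $d\le n$. ∎

## VI. Application to Bayesian Active Learning

Let $\mathcal X$ be a class of binary classifiers, $\pi$ a prior, and $\rho$ the probability of disagreement on a random instance. As observed in [1], $R(D)$ is the least expected number of yes/no queries with which a deterministic learner achieves expected error at most $D$. Since $\rho\le1$, Theorem 2 places this query complexity between $\Lambda(2D)$ and $\Lambda(D/2)+7$, for every separable class and every prior.

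It remains to decide whether (1) itself holds with the VC dimension $V\ge1$ in place of $d$. The answer depends on how the cells are formed. We use Haussler's theorem [15]: for $0<\gamma\le1$, a $\gamma$-packing of such a class has at most $e(V+1)(2e/\gamma)^V\le(30/\gamma)^V$ elements.

**Definition 5.** Let $m(x)=\pi(B(x,\alpha/3))$. Choose $y_1,y_2,\dots$ in $\mathcal X$ for as long as possible, as follows. Among the points at distance at least $\alpha$ from all earlier choices, take one whose value of $m$ is at least half the supremum. The result is a maximal $\alpha$-packing. The partition $\mathcal P(\alpha)$ assigns $x$ to the *first* $y_i$ with $\rho(x,y_i)<\alpha$.

This selection rule is in the spirit of the Vitali covering lemma and the algorithm of Mettu and Plaxton [16].

**Theorem 3.**

*(a) For every class of VC dimension $1\le V<\infty$, every prior, and $0<D\le\frac12$,*
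$$\mathcal H\big(\mathcal P(D\log(1/D))\big)-51V-2\le R(D)\le\mathcal H(\mathcal P(D))+1.$$

*(b) For all $D>0$ and $0<\alpha\le\frac12$, there is an example with $V=1$ and $R(D)\le1$ in which every maximal $\alpha$-packing has $\mathcal H(\mathcal Q(\alpha))\ge\frac12\log\frac1{2\alpha}$.*

*(c) For $0<D\le\alpha\le\frac12$, there is an example with $V=1$ and $R(D)=0$ in which every partition into subsets of open balls of radius $\alpha$ has entropy at least $(D/\alpha)\log\lfloor1/\alpha\rfloor$.*

By (b), no bound $\mathcal H(\mathcal Q(\alpha(D)))-c(V)\le R(D)$ with $\alpha(D)\to0$ holds for all VC classes, even with the best packing. By (c), the scale $D\log(1/D)$ in (a) cannot be replaced by one of smaller order. The logarithmic factor is thus removable for doubling spaces but necessary for VC classes.

*Proof:* (a) The upper bound follows by encoding the cell. For the lower bound, fix $\alpha\le1$. The balls $B(y_i,\alpha/3)$ are disjoint, so $\sum_im(y_i)\le1$. A point $x$ assigned to $y_i$ was eligible at step $i$, so $m(y_i)\ge m(x)/2$. By Gibbs' inequality,
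$$\mathcal H(\mathcal P(\alpha))\le1+\mathbb E\log(1/m(X))\le1+\mathcal H(\mathcal S)$$
for every countable partition $\mathcal S$ into sets of diameter at most $\alpha/3$.

Given a code with distortion at most $D$, form $\mathcal S$ as follows. On the event $\rho(X,\hat X)\le\alpha/6$, partition by codeword. On its complement, which has probability at most $6D/\alpha$, partition by $\mathcal Q(\alpha/6)$. Then
$$\mathcal H(\mathcal S)\le1+H(\phi(X))+\frac{6D}{\alpha}\,V\log\frac{180}\alpha.$$
For $\alpha=D\log(1/D)\in[D,1]$, the last term is at most $6V(1+\log180)\le51V$.

(b) Any finite rooted tree of total edge length at most 1 is realized by a class with $V=1$. The instances are the edges, with probabilities equal to their lengths, and one always-negative instance carries the remaining mass. Each vertex labels positively the edges on its path from the root. Then $\rho$ is the tree distance. No two edges are shattered: either no root path contains both, or none contains the lower edge without the upper one.

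Let $n=\lfloor1/(2\alpha)\rfloor$ and $\delta=\min\{D,\alpha/16\}$. Join two hubs by an edge of length $3\alpha/4$. Attach $n$ sources to each hub by edges of length $\delta$, and one leaf to each source by an edge of length $\alpha/2$. The total length is at most $2n\alpha\le1$. Let $\pi$ be uniform on the $2n$ sources. Naming the hub shows that $R(D)\le1$.

The hubs and sources together have diameter less than $\alpha$, so a packing contains at most one of them. On a side where it contains none, maximality forces it to contain all $n$ leaves. The cell of each of these leaves contains its own source and no other. These cells contribute $\frac12\log(2n)\ge\frac12\log\frac1{2\alpha}$ to the entropy.

(c) Take $n=\lfloor1/\alpha\rfloor$ instances of probability $\alpha$ each, with any remaining mass on one more instance. The class consists of the $n$ corresponding singletons and the empty set. Spread prior mass $D/\alpha$ uniformly over the singletons, and put the rest on the empty set. Always returning the empty set has distortion $D$, so $R(D)=0$. The singletons are at mutual distance $2\alpha$, so they lie in different cells. Conditioning on whether $X$ is a singleton gives the entropy bound. ∎

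## VII. Open Problems

The coefficient $\frac72$ is optimal over all doubling spaces and all maximal packings. We do not know the optimal coefficient when the packing may be chosen to suit $\pi$, or when $\rho$ is Euclidean. We have also not determined the best absolute constants in Theorems 1 and 2. Finally, it would be interesting to find conditions under which label requests alone achieve the query complexity described by $\Lambda$.
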